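\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{Proof.}\quad}{\hfill$\square$\bigskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal control of stochastic Volterra integral equations without concavity in the state:\\ a quasi-polynomial algorithm for drift control with analytic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scalar stochastic Volterra integral equations (SVIE) with finite-activity jumps and observed random coefficients, which are smooth in the state and analytic in the first time variable. The control is unconstrained and enters the drift additively, and the second derivative of its running reward lies between two negative constants. The state rewards are bounded, Lipschitz and semiconvex, and may depend on unobserved variables. We assume no concavity in the state, no Markov property and no non-degeneracy of the noise.\newline
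- Given a simulator for the conditional law of the data, we compute a globally $\varepsilon$-optimal control at expected cost $\exp(O(\log^4(1/\varepsilon)\log\log(1/\varepsilon)))$.\newline
- We show that polynomial time is impossible unless the clique problem has a randomised fixed-parameter algorithm. For kernels with only finitely many derivatives, the problem is NP-hard.\newline
- We apply the result to Volterra cash flows with nonconcave rewards, including linear ones with hidden additive noise and arbitrary partial information.
\end{abstract}

\section{Introduction}

In a stochastic Volterra integral equation, each decision acts on the whole future of the state through a memory kernel. We consider the controlled equation
\begin{align}
X(t)={}&\xi(t)+\int_0^t\{b(t,s,X(s))+K(t,s)u(s)\}\,ds+\int_0^t\sigma(t,s,X(s))\,dB(s)\nonumber\\
&+\int_0^t\int_{\R_0}\gamma(t,s,X(s),\zeta)\,\tilde N(ds,d\zeta);\qquad t\in[0,T].\label{svie}
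\end{align}
Here $B$ is a Brownian motion, $\tilde N$ is a compensated Poisson random measure, $\R_0=\R\setminus\{0\}$, and the coefficients are random. The controller chooses a process $u$, adapted to a given information flow $\G$, to maximise
\begin{equation}\label{perf}
J(u)=\E\Big[\int_0^T\{f(t,X(t))+\ell(u(t))\}\,dt+g(X(T))\Big].
\end{equation}

Agram, {\O}ksendal and Yakhlef \cite{AOY} use smoothness of the coefficients in $t$ to give a necessary and a sufficient maximum principle for such problems. Two obstacles remain if one wants to find the optimal control. First, sufficiency requires concavity in the state. Without it, a control can satisfy the maximum condition and be far from optimal. Second, the maximum condition leads to a coupled forward-backward system with no finite-dimensional state. In the consumption problem of \cite{AOY} the terminal reward is linear, so that this system decouples.

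We show that stronger smoothness in $t$ removes both obstacles for \eqref{svie}. Suppose that the coefficients are analytic in $t$, that $-\ell''$ is bounded above and away from zero, and that the regularity conditions of Section 2 hold. Then a \emph{globally} $\varepsilon$-optimal control is reached by
\[
O\big(\log^3(1/\varepsilon)\log\log(1/\varepsilon)\big)
\]
successive maximisations of a Hamiltonian, and it can be computed by simulation at quasi-polynomial cost (Theorem \ref{main}). The rewards $f$ and $g$ may have any number of local maxima. The constants do not depend on the structure of the filtration or on the number of random factors behind the coefficients.

Necessary conditions for SVIEs are by now well developed; see Yong \cite{Y}, Wang and Yong \cite{WY} and Hamaguchi \cite{H}. Solutions through Riccati equations are known for special structures \cite{AMP,AAS}, and infinite-dimensional lifts are used in \cite{BF}. If all data are deterministic functions, one can approximate an analytic kernel by one of rank $O(\log(1/\varepsilon))$ and apply dynamic programming on a grid, which is already quasi-polynomial. With random coefficients or hidden variables there is no such grid, because the whole observed history is part of the state. The general method is then a sampled scenario tree \cite{KMN}. Its size is exponential in the number of time steps, hence in a power of $1/\varepsilon$. Multilevel Picard methods for nonlinear dependence on the gradient \cite{HJK} rely on non-degenerate noise.

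The closest works to ours are those of Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg \cite{CCG}. They also compute decisions along the observed path from a conditional simulator, under arbitrary dependence and without exponential growth in the number of periods. Both treat convex optimisation problems. To our knowledge, no subexponential bound was known for the nonconcave problem studied here, even when the coefficients do not depend on $t$.

Our method adds to the control an artificial noise of intensity $\tau$, which we call the temperature. The proof has two parts. If a policy is within a small multiple of $\tau$ of the optimum, policy improvement converges superlinearly, uniformly in $\tau$ and in the number of time steps. Next, an entropy estimate shows that the optimal policy stays in this region when $\tau$ is lowered by a fraction $1/\mathrm{polylog}(1/\varepsilon)$. The entropy is conditional on the entire scenario. It therefore sees the rank of the kernel, but not the dimension of the information.

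Several ingredients come from elsewhere. Policy iteration was analysed as Newton's method in \cite{PB}, and its implementation by simulated continuations appears in \cite{TG}. It is combined with artificial viscosity in \cite{TTZ}, where the error bound requires a number of iterations that grows as a power of the inverse viscosity. Annealing of policy gradient flows is studied in \cite{SSZ}. Our change of measure is a discrete form of a BMO argument \cite{K}. The idea of bounding an integrated Laplacian of the value function by an entropy is taken from the work of Chaintron and Daudin \cite{CD} on vanishing viscosity; see also \cite{CG}.

We do not treat control constraints, control in $\sigma$ or $\gamma$, singular kernels acting on the state or the control, or hidden noise inside a nonlinear state equation. The result is a complexity bound, and we make no claim of practical efficiency.

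The paper is organised as follows.\newline
Section 2 contains the assumptions and the main theorem.\newline
Section 3 approximates the SVIE by a scheme with few controlled coordinates.\newline
Section 4 gives the algorithm and proves the main theorem.\newline
Section 5 proves the lower bounds.\newline
Section 6 treats consumption from a Volterra cash flow.

\section{Framework}

Let $(\Omega,\mathcal F,P)$ be a standard Borel probability space and let $\G=\{\mathcal G_t\}_{t\ge0}$ be a filtration with $\mathcal G_0$ trivial. Let $B$ be a $\G$-Brownian motion and $N$ a $\G$-Poisson random measure with L\'evy measure $\nu$. The filtration may be much larger than the one they generate. We use the following notation:
\begin{itemize}
\item $\|\cdot\|_p$ is the norm of $L^p(P)$.
\item $\mathcal A_\G$ is the set of real $\G$-predictable processes $u$ with $\E\int_0^Tu^2dt<\infty$.
\item $J^*=\sup_{u\in\mathcal A_\G}J(u)$.
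\end{itemize}
A \emph{randomised} control may also depend on a random variable independent of $\mathcal F$. Conditioning on that variable shows that its performance is at most $J^*$.

Fix $C_0\ge1$, $r_0>0$ and $\theta\in(0,1/4]$. The letter $c$ stands for any of $b,K,\sigma,\gamma$, with absent arguments ignored.

\medskip\noindent\emph{Assumption A1.
We have $\nu(\R_0)\le C_0$. The process $\xi$ is $\G$-predictable and $\|\xi(t)\|_4\le C_0$. Each coefficient $c(t,s,x,\zeta)$ is defined for complex $t$ with $\dist(t,[s,T])<r_0$. It is measurable, real for real $t$, $\G$-predictable in $s$ and $C^2$ in $x$. The functions $c,\partial_xc,\partial_x^2c$ are holomorphic in $t$, and}
\[
|K|\le C_0,\qquad |c|\le C_0(1+|x|),\qquad|\partial_xc|+|\partial_x^2c|\le C_0.
\]

\noindent\emph{Assumption A2.
The rewards $f(t,x,\omega)$ and $g(x,\omega)$ are measurable, but need not be adapted to $\G$. They are bounded by $C_0$, and are $C_0$-Lipschitz and $C_0$-semiconvex in $x$. The function $\ell\in C^2(\R)$ satisfies}
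\[
\ell(0)=0,\qquad|\ell'(0)|\le C_0,\qquad 1/C_0\le-\ell''\le C_0.
\]

Here $C_0$-semiconvex means convex after addition of $C_0x^2/2$. Every function whose second derivative is bounded by $C_0$ has this property.

\medskip\noindent\emph{Assumption A3.
For $s,s'\in[0,T]$, each of the random variables
\[
|\xi(s)-\xi(s')|,\qquad\sup_x|f(s,x)-f(s',x)|,\qquad
\sup_{t\in[s\vee s',T],\,x,\,\zeta}\frac{|c(t,s,x,\zeta)-c(t,s',x,\zeta)|}{1+|x|}
\]
has $L^4$ norm at most $C_0|s-s'|^\theta$.}
\medskip

For $u\in\mathcal A_\G$, Picard iteration as in \cite[Theorem 3.1]{AOY}, with free term $\xi+\int Ku\,ds$, gives a unique solution of \eqref{svie}. We always use its predictable version.

\subsection{The simulator and the main theorem}

Consider a grid $t_j=jh$ with $h=T/n$. Up to null sets, $\mathcal G_{t_j}$ is generated by a random variable $O_j$ with values in a standard Borel space. We call it the \emph{observed history}, and choose it to contain $O_0,\dots,O_{j-1}$. Fix regular conditional laws along the chain $O_0,O_1,\dots,O_n,\omega$. After discarding a null set of histories, we can condition on $O_j=o$ for every $o$.

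A \emph{simulator} takes $(j,o)$ and returns an independent scenario $\omega$ with law $P(\,\cdot\mid O_j=o)$. We charge one unit for each of the following:
\begin{itemize}
\item a call to the simulator, or a standard Gaussian sample;
\item reading an observed history, an increment of $B$ or an atom of $N$ from a scenario;
\item evaluating one of $\xi,b,K,\sigma,\gamma,\int\gamma\,d\nu,f,g,\ell,(\ell')^{-1}$;
\item an arithmetic operation, a comparison or an elementary function.
\end{itemize}
Charging any fixed power of $1/\varepsilon$ for each would change only the constant in the theorem.

\begin{theorem}\label{main}
Assume A1--A3, and suppose that a simulator is available. There is a constant $C$, depending only on $T,C_0,r_0,\theta$, such that the following holds for $0<\varepsilon<1/20$. The algorithm of Section 4 produces a bounded, piecewise constant, randomised control $u_\varepsilon$ and an estimate $\hat J$ with
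\[
J(u_\varepsilon)\ge J^*-\varepsilon,\qquad\E|\hat J-J^*|^2\le\varepsilon^2.
\]
Its decision rule is obtained from a constant rule by at most
\[
C\log^3(1/\varepsilon)\log\log(1/\varepsilon)
\]
policy improvements. The expected cost of computing $\hat J$, and of computing $u_\varepsilon$ along the observed path, is at most
\[
\exp\big(C\log^4(1/\varepsilon)\log\log(1/\varepsilon)\big).
\]
If $b,K,\sigma,\gamma$ do not depend on $t$, the powers $3$ and $4$ can be replaced by $2$ and $3$.
\end{theorem}

In Sections 3 and 4, $C$ denotes constants depending only on $T,C_0,r_0,\theta$. The step $h$ is always smaller than a constant of the same kind.

\section{Approximation of the SVIE}

\subsection{The scheme}

Partition $[0,T]$ into $\lceil4T/r_0\rceil$ intervals of equal length. In each of them take $q=\lceil\log(1/h)\rceil$ nodes, namely the midpoints of $q$ equal subintervals. List all nodes as $T_1,\dots,T_d$, so that $d\le C\log(1/h)$. Let $\varphi(t)\in\R^d$ be the vector of Lagrange interpolation weights at $t$, using only the nodes of the interval containing $t$. Each weight is at most $(2e)^q$ in absolute value. Hence
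\[
\rho:=h/\sup_t|\varphi(t)|\quad\text{satisfies}\quad h^C\le\rho\le h.
\]

Put $\chi(x)=h^{-1}\tanh(hx)$. Then $|\chi(x)|\le|x|\wedge h^{-1}$ and $|\chi(x)-x|\le hx^2$. For a coefficient $c$, let $\vec c_j(x,\zeta)\in\R^d$ have $l$th entry $c(T_l,t_j,\chi(x),\zeta)$ if the interval containing $T_l$ meets $[t_j,T]$, and $0$ otherwise. These entries are bounded by $C/h$. Write $k_j=\vec K_j$, and for $t\ge t_j$ put
\[
\hat c(t,t_j,x,\zeta)=\varphi(t)\cdot\vec c_j(x,\zeta).
\]
If an interval meets $[t_j,T]$, the disc of radius $3r_0/4$ about each of its points lies in the domain in A1. By Cauchy's estimate and the Lagrange remainder formula, the interpolation error for a function bounded by $1$ on that domain is at most $3^{-q}\le h$. Consequently
\begin{equation}\label{interp}
|\hat c-c|\le Ch(1+x^2),\qquad|\hat K-K|\le Ch,\qquad|\partial_x\hat c|+|\partial_x^2\hat c|\le C.
\end{equation}
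If the coefficients do not depend on $t$, we take $q=1$. Then \eqref{interp} still holds, and $d\le C$.

For $y\in\R^d$ put $x_j(y)=\xi(t_j)+\varphi(t_j)\cdot y$. With $x=x_j(y)$ and $\Delta B_j=B(t_{j+1})-B(t_j)$, define
\[
F_j(y)=y+\vec b_j(x)h+\vec\sigma_j(x)\Delta B_j+\int_{\R_0}\vec\gamma_j(x,\zeta)\,\tilde N((t_j,t_{j+1}],d\zeta).
\]
Thus $k_j$ and $x_j$ are determined by $O_j$, and $F_j$ by $O_{j+1}$.

Let $w_j\in\R$ and $\eta_j\in\R^d$ be independent standard Gaussian variables, independent of $\mathcal F$. The \emph{scheme at temperature} $\tau>0$, with actions $a_j\in\R$, is
\begin{equation}\label{scheme}
Z_j=Y_j+(ha_j+\sqrt{\tau h}\,w_j)k_j,\qquad Y_{j+1}=F_j(Z_j)+\rho\eta_j.
\end{equation}
It starts from $Y_0=0$ unless another starting point is specified. An action sequence is \emph{adapted} if $a_j$ depends only on $O_j$, on $(w_i,\eta_i)_{i<j}$ and on further independent randomness. The payoff from step $j$ on is
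\[
\Pi_j=\sum_{i=j}^{n-1}\{h\ell(a_i)+r_{i+1}(Y_{i+1})\},\qquad
r_i(y)=hf(t_i,x_i(y))+\mathbf 1_{\{i=n\}}g(x_n(y)).
\]
We shall also use the scalar form of the scheme. Put $\bar X_i=x_i(Z_i)$ and
\[
D_m(t,x)=\hat b(t,t_m,x)h+\hat\sigma(t,t_m,x)\Delta B_m+\int_{\R_0}\hat\gamma(t,t_m,x,\zeta)\,\tilde N((t_m,t_{m+1}],d\zeta).
\]
Then
\begin{equation}\label{scalar}
\begin{aligned}
x_i(Y_i)&=\xi(t_i)+\sum_{m<i}\big\{\hat K(t_i,t_m)(ha_m+\sqrt{\tau h}\,w_m)+D_m(t_i,\bar X_m)+\rho\,\varphi(t_i)\cdot\eta_m\big\},\\
\bar X_i&=x_i(Y_i)+\hat K(t_i,t_i)(ha_i+\sqrt{\tau h}\,w_i).
\end{aligned}
\end{equation}

Define the Bellman functions by $V_n^\tau=0$ and
\begin{equation}\label{bellman}
\begin{aligned}
W_j^\tau(y)&=\E\big[(r_{j+1}+V_{j+1}^\tau)(F_j(y)+\rho\eta_j)\mid O_j\big],\\
Q_j^\tau(y)&=\E\big[W_j^\tau(y+\sqrt{\tau h}\,w_jk_j)\mid O_j\big],\\
V_j^\tau(y)&=\sup_{a\in\R}\{h\ell(a)+Q_j^\tau(y+hak_j)\}.
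\end{aligned}
\end{equation}
They are bounded Borel functions of $(O_j,y)$, and we suppress the first argument. By dynamic programming, $V_j^\tau(y)$ is the supremum of $\E[\Pi_j\mid O_j]$ over adapted sequences when $Y_j=y$. These functions appear only in the analysis.

\subsection{Accuracy and regularity}

\begin{lemma}\label{approx}
Let $\tau\le2\sqrt h$ and $R=h^{-\theta/2}$.
\begin{itemize}
\item[(i)] Let $(a_j)$ be adapted with $h\sum_ja_j^2\le2R$ a.s., and let $u^a=a_j$ on $(t_j,t_{j+1}]$. Then $|J(u^a)-\E\Pi_0|\le Ch^{\theta/2}$.
\item[(ii)] $J^*\le V_0^\tau(0)+Ch^{\theta/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\nu$ is finite, the Burkholder and Kunita inequalities \cite[Section 4.4]{A} give, for predictable integrands,
\begin{equation}\label{kunita}
\E\Big|\int_0^t\!\psi_1\,ds+\int_0^t\!\psi_2\,dB+\int_0^t\!\!\int\psi_3\,d\tilde N\Big|^4
\le C\,\E\int_0^t\Big(\psi_1^4+\psi_2^4+\int\psi_3^4\,d\nu\Big)ds.
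\end{equation}
If $\int_0^Tu^2dt\le2R$ a.s., then \eqref{kunita} and Gronwall's lemma give $\|X(t)\|_4\le C\sqrt R$. Cauchy's estimate for $\partial_tc$, the It\^o isometry and A3 then give $\|X(t)-X(t')\|_2\le C\sqrt R\,|t-t'|^\theta$.

(i) Let $X$ correspond to $u^a$, and let $m<i$ and $s\in(t_m,t_{m+1}]$. Replace in turn $X(s)$ by $X(t_m)$, the argument $s$ by $t_m$, $c$ by $\hat c$, and $X(t_m)$ by $\bar X_m$. By A3 and \eqref{interp}, uniformly in $\zeta$,
\[
\|c(t_i,s,X(s),\zeta)-\hat c(t_i,t_m,\bar X_m,\zeta)\|_2\le CRh^\theta+C\|X(t_m)-\bar X_m\|_2.
\]
By the Cauchy--Schwarz inequality, the control terms in \eqref{svie} and \eqref{scalar} differ by at most $C\sqrt R\,h^\theta$ in $L^2$. The terms in $w$ and $\eta$ have $L^2$ norm at most $C(\sqrt\tau+\sqrt h)\le Ch^\theta$. Hence
\[
\|X(t_i)-\bar X_i\|_2^2\le CR^2h^{2\theta}+Ch\sum_{m<i}\|X(t_m)-\bar X_m\|_2^2,
\]
and the same bound holds for $\|X(t_i)-x_i(Y_i)\|_2^2$, $i\le n$. By Gronwall's lemma both norms are at most $CRh^\theta=Ch^{\theta/2}$. Now use the Lipschitz property of $f$ and $g$, and A3.

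(ii) It suffices to consider $u$ with $J(u)\ge J(0)$. By A2, $\E\int u^2dt\le C$. Switch $u$ to the maximiser of $\ell$ as soon as $\int_0^tu^2ds$ reaches $R$. This happens with probability at most $C/R$, and $f,g$ are bounded, so the loss is at most $C/R$. We may therefore assume that $\int u^2dt\le2R$ a.s.

Put $a_0=0$ and $a_j=h^{-1}\int_{t_{j-1}}^{t_j}u\,ds$ for $1\le j<n$. By Jensen's inequality, $h\sum a_j^2\le2R$ and $\int\ell(u^a)dt\ge\int\ell(u)dt-Ch$. In $\int_0^tK(t,s)(u-u^a)(s)\,ds$, pair the integral of $u$ over $(t_{j-1},t_j]$ with that of $u^a$ over $(t_j,t_{j+1}]$. The two cancel when $K(t,s)$ is replaced by $K(t,t_j)$, and only intervals of total length $O(h)$ remain unpaired. So this integral has $L^2$ norm at most $C\sqrt R\,h^\theta$. Gronwall's lemma gives $J(u^a)\ge J(u)-Ch^{\theta/2}$. Finally apply (i) and $\E\Pi_0\le V_0^\tau(0)$.
\end{proof}

\begin{lemma}\label{reg}
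There is a constant $L$, depending only on $T,C_0,r_0,\theta$, such that
\[
z\mapsto W_j^\tau(y+zk_j)
\]
is $L$-Lipschitz and $L$-semiconvex for all $\tau,j,o,y$.
\end{lemma}

\begin{proof}
We condition on $O_j=o$. The function in question is the supremum, over adapted $(a_i)_{i>j}$, of the expected payoff $r_{j+1}(Y_{j+1})+\Pi_{j+1}$ when $Z_j=y+zk_j$. Both properties pass to suprema. We may therefore fix the actions as random variables which do not depend on $z$.

As in \eqref{scalar}, $\bar X_i$ and $x_i(Y_i)$ have the same derivatives $X_i',X_i''$ in $z$, and
\begin{align*}
X_i'&=\hat K(t_i,t_j)+\sum_{j\le m<i}\partial_xD_m(t_i,\bar X_m)X_m',\\
X_i''&=\sum_{j\le m<i}\big\{\partial_xD_m(t_i,\bar X_m)X_m''+\partial_x^2D_m(t_i,\bar X_m)(X_m')^2\big\}.
\end{align*}
For fixed $i$, these sums are integrals of predictable step processes. By \eqref{interp}, \eqref{kunita} and Gronwall's lemma, $\E|X_i'|^4\le C$. The It\^o isometry and Gronwall's lemma then give $\E|X_i''|^2\le C$. Both bounds are uniform in $z$.

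The first bound gives the Lipschitz property. For semiconvexity, note that by A2
\[
g(x_+)+g(x_-)-2g(x)\ge-C_0|x_++x_--2x|-\tfrac{C_0}4|x_+-x_-|^2,
\]
and likewise for $f$. Take for $x_\pm$ and $x$ the states belonging to $z\pm z'$ and $z$. The right side then has mean at least $-C(z')^2$.
\end{proof}

\section{Successive maximisation of the Hamiltonian}

Throughout this section $\tau\ge\sqrt h$, so that $h/\tau\le\sqrt h$ is small.

\subsection{The Hamiltonian and the improvement step}

Define the Hamiltonian and its maximiser by
\[
H(a,p)=\ell(a)+pa,\qquad\Phi(p)=(\ell')^{-1}(-p).
\]
Then $1/C_0\le\Phi'\le C_0$. The part of the Hamiltonian of \cite{AOY} which depends on the control has this form, with $p$ replaced by $K(t,t)p(t)+\int_t^T\partial_sK(s,t)p(s)\,ds$. In the scheme, the corresponding quantity is $\partial Q_j^\tau$, where $\partial$ denotes differentiation in the direction $k_j$.

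Since $Q_j^\tau$ is a Gaussian convolution in this direction, we have the duality formula
\begin{equation}\label{dual}
\partial Q_j^\tau(y)=\frac1{\sqrt{\tau h}}\,\E\big[W_j^\tau(y+\sqrt{\tau h}\,w_jk_j)\,w_j\mid O_j\big].
\end{equation}
Lemma \ref{reg}, together with the same formula applied to $\partial W_j^\tau$, gives
\begin{equation}\label{Qbounds}
|\partial Q_j^\tau|\le L,\qquad\partial^2Q_j^\tau\ge-L,\qquad h|\partial^2Q_j^\tau|\le L\sqrt{h/\tau}\le Lh^{1/4}.
\end{equation}
Thus the function maximised in \eqref{bellman} has second derivative between $-2C_0h$ and $-h/(2C_0)$. Its maximiser $a_j^\tau=a_j^\tau(o,y)$ is the unique solution of
\begin{equation}\label{foc}
a_j^\tau=\Phi\big(\partial Q_j^\tau(y+ha_j^\tau k_j)\big).
\end{equation}
It lies in the compact interval $U=\Phi([-L,L])$, and for all $a$
\begin{equation}\label{gap}
\frac h{4C_0}|a-a_j^\tau|^2\le V_j^\tau(y)-h\ell(a)-Q_j^\tau(y+hak_j)\le C_0h|a-a_j^\tau|^2.
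\end{equation}

A \emph{policy} $\alpha$ is a Borel family of probability measures $\alpha_j(o,y;da)$ on $U$. Under a policy, $(O_j,Y_j)$ is a Markov chain. We write $\E^{\alpha,\tau}$ for expectation when the scheme runs at temperature $\tau$ with policy $\alpha$ from a starting point $(j,o,y)$. Sums under this expectation run over $j\le i<n$, and suprema are over all starting points. Define the \emph{regret} and the normalised regret by
\[
e_j(o,y)=V_j^\tau(o,y)-\E^{\alpha,\tau}\Pi_j,\qquad\delta(\alpha,\tau)=\tau^{-1}\sup e_j(o,y),
\]
and put
\[
\Delta_j^\alpha(o,y)=h\int|a-a_j^\tau(o,y)|^2\,\alpha_j(o,y;da).
\]
The regret is the expected sum of the middle terms of \eqref{gap}. Hence $e_i(O_i,Y_i)$ is a nonnegative supermartingale with $e_n=0$, and
\begin{equation}\label{regret}
\frac1{4C_0}\,\E^{\alpha,\tau}\sum_i\Delta_i^\alpha\le e_j\le C_0\,\E^{\alpha,\tau}\sum_i\Delta_i^\alpha.
\end{equation}

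Let $M=\lceil h^{-6}\rceil$. The \emph{improvement} $I_\tau\alpha$ is the policy which acts at $(j,o,y)$ as follows.
\begin{enumerate}
\item Draw $a$ from $\alpha_j(o,y;\cdot)$.
\item Make $M$ independent runs of \eqref{scheme} at temperature $\tau$ from $(j,o,y)$. Each run uses a fresh scenario from the simulator, takes the first action $a$, and follows $\alpha$ afterwards. Let $\hat p$ be the average of $\Pi_jw_j/\sqrt{\tau h}$ over these runs.
\item Project $\hat p$ onto $[-L,L]$, and return the maximiser of the Hamiltonian at the projected value.
\end{enumerate}

We need one comparison between two policies $\alpha,\alpha'$ at the same temperature. The action enters a transition of $(O_i,Y_i)$ only through $ha_i+\sqrt{\tau h}\,w_i$. The relative entropy of the Gaussian laws belonging to two actions $a,a'$ is $h|a-a'|^2/(2\tau)$. By convexity and the chain rule for relative entropy, the laws of the path $(O_i,Y_i)_{i\ge j}$ satisfy
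\begin{equation}\label{kl}
\mathrm{KL}(P^{\alpha,\tau}\,\|\,P^{\alpha',\tau})\le\frac h{2\tau}\,\E^{\alpha,\tau}\sum_i\iint|a-a'|^2\,\alpha_i(da)\,\alpha_i'(da').
\end{equation}
By Pinsker's inequality, the two probabilities of any event differ by at most $\sqrt{\mathrm{KL}/2}$.

\subsection{Improvement at a fixed temperature}

\begin{proposition}\label{newton}
There is $\delta_0\in(0,1/2]$, depending only on $T,C_0,r_0,\theta$, such that $\delta(\alpha,\tau)\le\delta_0$ implies
\[
\delta(I_\tau\alpha,\tau)\le\max\{\delta(\alpha,\tau),h^3\}^{13/12}.
\]
\end{proposition}

\begin{proof}
Write $\alpha'=I_\tau\alpha$ and $\delta=\delta(\alpha,\tau)$, and let $e$ be the regret of $\alpha$.

\emph{Step 1: the error of one action.} Condition on the action $a$ drawn at $(j,o,y)$. By \eqref{dual} and the definition of $e_{j+1}$,
\[
\E[\hat p\mid a]=\partial Q_j^\tau(y+hak_j)-\frac{\E[(e_{j+1}-e_j)w_j\mid a]}{\sqrt{\tau h}}.
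\]
Here $e_j$ may be inserted because $w_j$ is centred. Since $|\Pi_j|\le C$, the conditional variance of $\hat p$ is at most $C/(M\tau h)$. By \eqref{foc}, the returned action $a'$ satisfies
\[
|a'-a_j^\tau|\le C_0\,|\hat p-\partial Q_j^\tau(y+ha_j^\tau k_j)|.
\]
The last bound in \eqref{Qbounds} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{onestep}
\Delta_j^{\alpha'}\le C\Big(\sqrt h\,\Delta_j^\alpha+\frac1\tau\,\E^{\alpha,\tau}(e_{j+1}-e_j)^2+\frac1{M\tau}\Big).
\end{equation}

\emph{Step 2: summation under the old policy.} We have
\[
(e_{i+1}-e_i)^2=e_{i+1}^2-e_i^2+2e_i(e_i-e_{i+1}).
\]
The conditional mean of $e_i-e_{i+1}$ is nonnegative, and $0\le e_i\le\delta\tau$. Therefore
\[
\E^{\alpha,\tau}\sum_i(e_{i+1}-e_i)^2\le-e_j^2+2\delta\tau e_j\le\delta^2\tau^2.
\]
Sum \eqref{onestep}, using \eqref{regret} and $n/(M\tau^2)\le Th^4$. This gives
\begin{equation}\label{mu}
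\mu:=\sup\E^{\alpha,\tau}\sum_i\Delta_i^{\alpha'}\le C\tau(\sqrt h\,\delta+\delta^2+h^4).
\end{equation}

\emph{Step 3: change to the new policy.} By \eqref{kl} and \eqref{regret}, from every starting point,
\[
\mathrm{KL}(P^{\alpha,\tau}\,\|\,P^{\alpha',\tau})\le\frac1\tau\,\E^{\alpha,\tau}\sum_i(\Delta_i^\alpha+\Delta_i^{\alpha'})\le4C_0\delta+\frac\mu\tau\le\frac18,
\]
provided that $\delta_0$ and $h$ are small. The inequalities of Markov and Pinsker give
\[
P^{\alpha',\tau}\Big(\sum_i\Delta_i^{\alpha'}>4\mu\Big)\le\frac14+\frac14=\frac12.
\]
Put $\mu'=\sup\E^{\alpha',\tau}\sum_i\Delta_i^{\alpha'}$, which is finite. Each term of the sum is at most $\mu$, by the definition of $\mu$. Stop the sum when it first exceeds $4\mu$. The stopped sum is at most $5\mu$, and by the Markov property the remainder has mean at most $\mu'/2$. Thus $\mu'\le10\mu$.

By \eqref{regret} and \eqref{mu}, with $\bar\delta=\max\{\delta,h^3\}$,
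\[
\delta(\alpha',\tau)\le C(\sqrt h\,\delta+\delta^2+h^4)\le3C\bar\delta^{7/6}.
\]
This is at most $\bar\delta^{13/12}$ when $\delta_0$ and $h$ are small.
\end{proof}

Fix this $\delta_0$ and put $\tau_0=2C_0(T+1)/\delta_0$. The constant policy $\Phi(0)$ maximises $\ell$, so its regret is at most $2C_0(T+1)$. At temperature $\tau_0$ it therefore satisfies the hypothesis of Proposition \ref{newton}.

\subsection{Lowering the temperature}

Let $\sqrt h\le\tau'\le\tau\le\tau_0$ with $\tau'\ge\tau/2$, and put
\[
\Lambda=d\log(1/h).
\]
We run the deterministic policy $a^\tau$ at the lower temperature $\tau'$. The resulting loss is governed by
\[
\Gamma_i=L+\partial^2Q_i^\tau\big(Y_i+ha_i^\tau(Y_i)k_i\big)\ge0.
\]
In a nonconcave problem $\Gamma_i$ can be large. But where it is large, the optimal feedback expands volume, and the total expansion is limited.

\begin{lemma}[Entropy estimate]\label{entropy}
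From every starting point,
\[
\E^{a^\tau,\tau'}\sum_ih\Gamma_i\le C\Lambda.
\]
\end{lemma}

\begin{proof}
Start at $(j,o,y)$, and write $\E$ for $\E^{a^\tau,\tau'}$. For a random vector $Y$ in $\R^d$, let $S(Y)$ be the differential entropy of its conditional law given the scenario $\omega$, minus $\frac d2\log(2\pi e\rho^2)$. Thus $S(Y)$ is a function of $\omega$. We use two standard facts \cite{CT}: adding an independent vector does not decrease entropy, and Gaussian laws maximise entropy for a given second moment.

Let $i>j$. The term $\rho\eta_{i-1}$ in \eqref{scheme} gives $S(Y_i)\ge0$. The entries of the coefficient vectors are bounded by $C/h$, so every coordinate of $Y_i-y$ and of $Z_i-y$ has second moment at most $C/h^2$. By Jensen's inequality,
\begin{equation}\label{Supper}
\E S(Y_i),\ \E S(Z_i)\le\frac d2\log\frac C{h^2\rho^2}\le C\Lambda.
\end{equation}
Both $S(Y_i)$ and $S(Z_i)$ depend on $\omega$ only through $O_i$.

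\emph{The control step.} By \eqref{foc}, the map $y\mapsto y+ha_i^\tau(y)k_i$ is a bijection with inverse
\[
y'\mapsto y'-h\Phi(\partial Q_i^\tau(y'))k_i.
\]
If $k_i\ne0$, the inverse preserves each line parallel to $k_i$. Along such a line its derivative is $1-h\Phi'\partial^2Q_i^\tau$, which lies in $[1/2,3/2]$ by \eqref{Qbounds}. By change of variables on each line, the map adds to the entropy the conditional mean of
\[
-\log(1-h\Phi'\partial^2Q_i^\tau)\ge h\Phi'\partial^2Q_i^\tau\ge h\Gamma_i/C_0-hC_0L.
\]
If $k_i=0$, the map is the identity and the same bound holds. The noise $w_i$ can only add entropy. Thus
\begin{equation}\label{Scontrol}
\E S(Z_i)\ge\E S(Y_i)+\frac h{C_0}\,\E\Gamma_i-Ch.
\end{equation}

\emph{The uncontrolled step.} Let $E_i$ be the event that $N$ has no atom in $(t_i,t_{i+1}]$ and that $|\Delta B_i|\le\kappa$, where $\kappa>0$ is a small constant. It is independent of $O_i$, and $P(E_i^c)\le Ch$. On $E_i$, uniformly in $x$,
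\[
\vartheta(x):=\partial_xD_i(t_i,x)=\partial_x\hat\sigma(t_i,t_i,x)\Delta B_i+O(h),\qquad|\vartheta(x)|\le\tfrac12.
\]
For $x=x_i(y)$ we have $x_i(F_i(y))=x+D_i(t_i,x)$, and on $E_i$ the right side is strictly increasing in $x$. So $F_i(y)$ determines $x$, and then $y$. The derivative of $F_i$ is a rank one perturbation of the identity, with determinant $1+\vartheta(x)$. On $E_i$ it follows that
\[
S(Y_{i+1})\ge S(Z_i)+\E[\log(1+\vartheta(\bar X_i))\mid\omega].
\]
The variable $\mathbf 1_{E_i}\Delta B_i$ is centred and independent of $(O_i,\bar X_i)$. Since $\log(1+\vartheta)\ge\vartheta-\vartheta^2$ for $|\vartheta|\le1/2$, we get $\E[\mathbf 1_{E_i}\log(1+\vartheta(\bar X_i))]\ge-Ch$. On $E_i^c$ we use only $S(Y_{i+1})\ge0$. With \eqref{Supper}, this gives
\begin{equation}\label{Sfree}
\E S(Y_{i+1})\ge P(E_i)\,\E S(Z_i)-Ch\ge\E S(Z_i)-Ch\Lambda.
\end{equation}

Add \eqref{Scontrol} and \eqref{Sfree} over $j<i<n$. Since $\E S(Y_n)\le C\Lambda$ and $S(Y_{j+1})\ge0$, we obtain $\E\sum_{i>j}h\Gamma_i\le C\Lambda$. The term $i=j$ is bounded by \eqref{Qbounds}.
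\end{proof}

\begin{proposition}\label{cool}
There is a constant $C_1$, depending only on $T,C_0,r_0,\theta$, such that $\delta(\alpha,\tau)\le h^3$ implies
\[
\delta(\alpha,\tau')\le C_1\big\{(1-\tau'/\tau)\Lambda+\sqrt h\big\}.
\]
\end{proposition}

\begin{proof}
For $s\in[\tau',\tau]$ put $Q_i^{\tau,s}(y)=\E[W_i^\tau(y+\sqrt{sh}\,w_ik_i)\mid O_i]$. This function solves the heat equation
\[
\frac{d}{ds}Q_i^{\tau,s}=\frac h2\,\partial^2Q_i^{\tau,s}.
\]
By Lemma \ref{reg}, $L+\partial^2W_i^\tau$ is a nonnegative measure on each line in the direction $k_i$. The Gaussian density of variance $sh$ is at most $\sqrt2$ times that of variance $\tau h$. Hence
\[
0\le L+\partial^2Q_i^{\tau,s}\le\sqrt2\,(L+\partial^2Q_i^\tau).
\]
Integration in $s$ gives
\begin{equation}\label{heat}
-\tfrac12Lh(\tau-\tau')\le Q_i^\tau-Q_i^{\tau,\tau'}\le h(\tau-\tau')(L+\partial^2Q_i^\tau).
\end{equation}
By the left inequality and backward induction in \eqref{bellman},
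\begin{equation}\label{c1}
V_j^{\tau'}\le V_j^\tau+\tfrac12LT(\tau-\tau').
\end{equation}
Next, $Q_i^{\tau,\tau'}(y+hak_i)$ is the mean of $r_{i+1}+V_{i+1}^\tau$ after one step with action $a$ at temperature $\tau'$. Telescoping, and then using the right inequality in \eqref{heat} and Lemma \ref{entropy}, we get
\begin{equation}\label{c2}
V_j^\tau-\E^{a^\tau,\tau'}\Pi_j=\E^{a^\tau,\tau'}\sum_i(Q_i^\tau-Q_i^{\tau,\tau'})(Y_i+ha_i^\tau k_i)\le C(\tau-\tau')\Lambda.
\end{equation}

It remains to replace $a^\tau$ by $\alpha$. We keep $\Delta^\alpha$ as defined with $a^\tau$. By \eqref{regret}, $\Delta_i^\alpha\le4C_0\tau h^3$ at every point. Hence \eqref{kl}, applied at temperature $\tau'$, bounds the relative entropy of the two path laws by $Cnh^3\le Ch^2$. Their total variation distance is at most $Ch$.

Under $\alpha$, replacing each $\ell(a_i)$ in the payoff by $\ell(a_i^\tau(Y_i))$ changes its mean by at most $Cn\sqrt{h\cdot\tau h^3}\le Ch$. We may also replace each function $r_i$ by its conditional mean given $O_i$. The payoff is then the same bounded function of the path $(O_i,Y_i)$ under both policies. Therefore
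\begin{equation}\label{c3}
|\E^{\alpha,\tau'}\Pi_j-\E^{a^\tau,\tau'}\Pi_j|\le Ch.
\end{equation}
Combine \eqref{c1}--\eqref{c3}, and divide by $\tau'\ge\max\{\tau/2,\sqrt h\}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Construction of the policy.} Put
\[
\beta=\min\Big\{\frac12,\frac{\delta_0}{2C_1\Lambda}\Big\},\qquad\tau_m=(1-\beta)^m\tau_0.
\]
Stop at the first temperature which is at most $2\sqrt h$, and call it $\tau_*$. Then $\tau_*\ge\sqrt h$, and there are at most $C\Lambda\log(1/h)$ temperatures.

Start from the constant policy $\Phi(0)$. At each temperature $\tau_m$ in turn, apply $I_{\tau_m}$ to the current policy $m_0$ times, where $m_0$ is the least integer such that $2^{-(13/12)^{m_0}}\le h^3$. Thus $m_0\le C\log\log(1/h)$.

If the normalised regret is at most $\delta_0$ when a temperature is entered, Proposition \ref{newton} makes it at most $h^3$ after these improvements. Proposition \ref{cool} then bounds it at the next temperature by $\delta_0/2+C_1\sqrt h\le\delta_0$. By induction, the final policy $\alpha^*$ satisfies $\delta(\alpha^*,\tau_*)\le h^3$. The total number of improvements is
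\begin{equation}\label{depth}
n_*\le Cd\log^2(1/h)\log\log(1/h).
\end{equation}

\emph{Accuracy.} The controller runs \eqref{scheme} at temperature $\tau_*$ on the actual observations, drawing $w_j$ and $\eta_j$ privately. At time $t_j$ both $O_j$ and $Y_j$ are known. The controller draws $a_j$ from $\alpha^*$, and applies $u_\varepsilon=a_j$ on $(t_j,t_{j+1}]$. The artificial noise is used only in this computation and is not applied to the real system. The actions lie in $U$, so Lemma \ref{approx} gives
\[
J^*-Ch^{\theta/2}\le V_0^{\tau_*}(0)-\tau_*h^3\le\E\Pi_0\le J(u_\varepsilon)+Ch^{\theta/2}\le J^*+Ch^{\theta/2}.
\]
Take $n=\lceil C'\varepsilon^{-2/\theta}\rceil$ with $C'$ large. Then $J(u_\varepsilon)\ge J^*-\varepsilon$ and $|\E\Pi_0-J^*|\le\varepsilon/2$. Since $\Pi_0$ is bounded, its average over $\lceil C\varepsilon^{-2}\rceil$ independent simulated runs is an estimate $\hat J$ of the required accuracy.

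\emph{Cost.} No policy is stored as a table. Each is a procedure which calls its predecessor with fresh randomness. One call of $I_\tau\alpha$ makes at most $1+Mn$ calls of $\alpha$, and does further work of expected cost at most $h^{-C}$. These bounds are uniform in the starting point. A call of $\alpha^*$ therefore has expected cost at most $h^{-Cn_*}$, and we make at most $Cn\varepsilon^{-2}$ such calls. Now use \eqref{depth} with $d\le C\log(1/h)$, or with $d\le C$ when the coefficients do not depend on $t$.\hfill$\square$

\section{Lower bounds}

Under standard complexity hypotheses, the cost in Theorem \ref{main} cannot be made polynomial, and analyticity cannot be replaced by finite smoothness. Deterministic problems suffice to show this. We fix
\[
T=2,\quad C_0=r_0=1,\quad\theta=\tfrac14,\quad\ell(u)=-u^2/2,\quad\nu=0,\quad\xi=b=\sigma=\gamma=g=0.
\]
In this section an algorithm is a randomised Turing machine which may request values of $K$ and $f$ to any precision. It must find $J^*$ within $\varepsilon$ with probability at least $2/3$.

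\begin{theorem}\label{lower}
\begin{itemize}
\item[(i)] Suppose that an algorithm runs in time polynomial in $1/\varepsilon$ for all $K,f$ satisfying A1--A3. Then the existence of a $k$-clique in a graph with $m$ vertices can be decided in randomised time $C(k)m^{O(1)}$, with exponent independent of $k$.
\item[(ii)] Fix an integer $r\ge1$. Replace the holomorphic extension in A1 by the requirement that $K$ and its first $r$ derivatives in $t$ be bounded by $1$. Then approximating $J^*$ is NP-hard, with $1/\varepsilon$ polynomial in the size of the instance.
\end{itemize}
\end{theorem}

The conclusion of (i) is widely conjectured to be false, since the clique problem is W[1]-complete \cite{DF}.\medskip

\begin{proof}
Take a simple graph on $\{1,\dots,m\}$ with at least one edge, and let $2\le k\le m$. For $z\in\R^k$ and all ordered pairs $i\ne j$, consider the constraints
\[
z_i\in\{1,\dots,m\},\qquad mz_i\pm z_j\in\{ma\pm a':\ aa'\text{ is an edge}\},
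\]
with one constraint for each sign. List them as $v_l\cdot z\in A_l$, $1\le l\le n_0$, where $n_0\le2k^2$. The mixed terms cancel, so
\[
\sum_l(v_l\cdot z)^2=\lambda|z|^2,\qquad\lambda=1+2(k-1)(m^2+1).
\]
The functions
\[
\psi_l(x)=\frac1\lambda\max_{a\in A_l}\Big(ax-\frac{a^2}2\Big)=\frac{x^2-\dist(x,A_l)^2}{2\lambda}
\]
are convex and Lipschitz, and
\[
\Psi(z):=\sum_l\psi_l(v_l\cdot z)-\frac{|z|^2}2=-\frac1{2\lambda}\sum_l\dist(v_l\cdot z,A_l)^2.
\]
If there is a $k$-clique, then $\sup\Psi=0$. Suppose there is none. If every $z_i$ is within $1/(4m)$ of a vertex $a_i$, then some pair $a_ia_j$ is not an edge. The integer $ma_i+a_j$ determines this pair, so $mz_i+z_j$ is at distance at least $1/2$ from its allowed set. In all cases some distance is at least $1/(4m)$. Hence $\sup\Psi\le-\kappa_0$, where $\kappa_0=1/(32\lambda m^2)$.

We now realise $\Psi$ as a control problem. Put $s_l=1+l/(n_0+1)$, and choose a curve $v:[0,2]\to\R^k$ with $v(s_l)=v_l$. In case (i) use polynomial interpolation. In case (ii) use a sum of piecewise polynomial $C^r$ bumps with disjoint supports. Let $A\ge m$ bound $v$ and $v'$ on the complex $1$-neighbourhood of $[0,2]$ in case (i), and bound $v$ and its first $r$ derivatives in case (ii). We can take $A\le C(k)m$ in the first case and $A\le m^{C(r)}$ in the second.

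Let $e(s)\in\R^k$ have entries $\sqrt2\sin(i\pi s)\mathbf 1_{\{s\le1\}}$. Let $\pi_l$ be the tent function with centre $s_l$, half-width $w<1/(2n_0+2)$ and integral $1$. For small $\varrho>0$ define
\[
K(t,s)=\varrho\,v(t)\cdot e(s),\qquad f(t,x)=\varrho\sum_l\pi_l(t)\tanh\big(\varrho^3\psi_l(x/\varrho^3)\big).
\]
If $z=\varrho^{-2}\int_0^1e\,u\,ds$, then $X(t)=\varrho^3v(t)\cdot z$ for $t\ge1$. By orthonormality, the least control cost for a given $z$ is $\varrho^4|z|^2/2$. Thus
\[
\varrho^{-4}J^*=\sup_z\Big\{\sum_l\int\pi_l(t)\,\varrho^{-3}\tanh\big(\varrho^3\psi_l(v(t)\cdot z)\big)\,dt-\frac{|z|^2}2\Big\}.
\]
The sum is bounded in absolute value by $A^{O(1)}(1+|z|)$. So this supremum, and that of $\Psi$, may be restricted to $|z|\le A^{O(1)}$. Since $|\tanh x-x|\le|x|^3$, it follows that
\[
|\varrho^{-4}J^*-\sup\Psi|\le A^{O(1)}(w+\varrho^6).
\]
The composition of $\tanh$ with a convex $\mu$-Lipschitz function is $\mu^2$-semiconvex. Hence all the bounds on $K$ and $f$ required in the assumptions are at most $\varrho w^{-2}A^{O(1)}$.

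Choose first $w$ and then $\varrho$ as sufficiently small fixed negative powers of $A$. Then the assumptions hold, and the last error is at most $\kappa_0/8$. Knowing $J^*$ within $\varepsilon=\varrho^4\kappa_0/8=A^{-O(1)}$ therefore decides the clique problem. The data can be evaluated in time polynomial in $m$ and in the number of digits, with an extra factor $C(k)$ in case (i). The two bounds on $A$ give the two assertions.
\end{proof}

\section{Consumption from a Volterra cash flow with nonconcave rewards}

Consider the cash flow of \cite[Section 5]{AOY},
\begin{align}
X(t)={}&x_0+\int_0^t\{b_0(t,s)X(s)-u(s)\}\,ds+\int_0^t\sigma_0(s)X(s)\,dB(s)\nonumber\\
&+\int_0^t\int_{\R_0}\gamma_0(s,\zeta)X(s)\,\tilde N(ds,d\zeta),\label{cash}
\end{align}
and its version with additive shocks,
\begin{equation}\label{cash2}
X(t)=x_0+\int_0^t\{b_0(t,s)X(s)-u(s)\}\,ds+\Xi(t).
\end{equation}
Negative values of the consumption rate $u$ are injections of capital. Let $b_0$ be deterministic and real analytic near the triangle $0\le s\le t\le T$. An example is the power law $(1+t-s)^{-a}$.

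We maximise \eqref{perf}, where $f,g,\ell$ satisfy A2 and $f$ satisfies A3. For instance, $\ell$ may be quadratic, and $g$ a bounded smooth S-shaped utility of the surplus over an unobserved liability. The logarithmic utility used in \cite{AOY} does not satisfy A2.

\begin{corollary}
The conclusions of Theorem \ref{main} hold in each of the following cases.
\begin{itemize}
\item[(a)] The cash flow is \eqref{cash}, the noises are as in Section 2 with $\nu$ finite, and a simulator is available. The coefficients $\sigma_0,\gamma_0$ are bounded and $\G$-predictable, and the $L^4$ norms of $\sigma_0(s)-\sigma_0(s')$ and $\sup_\zeta|\gamma_0(s,\zeta)-\gamma_0(s',\zeta)|$ are $O(|s-s'|^\theta)$.
\item[(b)] The cash flow is \eqref{cash2}, where $\Xi$ is any measurable process which is bounded and H\"older continuous in $L^4$. The filtration $\G$ is arbitrary, with $\mathcal G_0$ trivial, and $\Xi$ need not be observed. A simulator is available which also supplies the uncontrolled cash flow $X^0$ at the grid points.
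\end{itemize}
\end{corollary}

\begin{proof}
In case (a), A1 and A3 hold directly, with $K=-1$. In case (b), write $X=X^0+Z$, where
\[
Z(t)=\int_0^t\{b_0(t,s)Z(s)-u(s)\}\,ds.
\]
This equation satisfies A1 and A3 with $\sigma=\gamma=0$, so $B$ and $N$ play no role. Take $Z$ as the state, with the random rewards $f(t,X^0(t)+z)$ and $g(X^0(T)+z)$. They satisfy A2, which does not require them to be observed. By Gronwall's lemma $X^0$ is bounded in $L^4$, and then by \eqref{cash2} it is H\"older continuous in $L^4$. So A3 holds as well, after decreasing $\theta$ if necessary.
\end{proof}

In case (a), the volatility may be a bounded, rough and path-dependent functional of any number of factors. In case (b), $\Xi$ may be a Volterra integral with a singular kernel or with infinitely many jumps, subject to the $L^4$ condition, and the observations may be delayed or noisy.

\end{document}
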